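\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bf When Pairs Determine All Joint Extremes:\\[4pt] Tail Rigidity of Cauchy Convolution Processes}\\[12pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Models for spatial extremes are fitted to pairs of sites and then used to predict simultaneous extremes at many sites. We prove that for broad classes of Cauchy convolution processes the pairs leave no other prediction possible. Consider a random field on $\R^q$ with continuous margins whose bivariate tail copulas all agree with those of the model. If the kernel is positive exactly on a centrally symmetric convex body, then the tail copulas of the field exist in every dimension and equal those of the model. Neither stationarity nor a multivariate domain of attraction is assumed. The same holds for isotropic nonincreasing kernels with a finite $q$th moment that decay faster than exponentially. For stationary fields whose tail copulas exist, we also cover isotropic log-concave kernels, and isotropic nonincreasing kernels with a finite $q$th moment that decay more slowly than exponentially. For bounded isotropic nonincreasing kernels on a ball, vanishing at most polynomially at its boundary, we give a bound at finite levels: a uniform error $\eps$ on the pairs in a bounded window yields an error of at most $Cd^2\eps^\kappa$ for $d$ sites in its central part. The conclusion fails for indicators of asymmetric convex bodies and for Brown--Resnick processes with variogram $\|h\|^\alpha$, $0<\alpha<2$.
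\end{abstract}

\noindent{\bf Keywords:} Identifiability; Kernel convolution process; Moving maximum; Pairwise inference; Rearrangement inequality; Tail copula

\section{Introduction}

A flood or a heatwave does most damage when it is severe in many places at once. What is wanted from a spatial model is therefore the probability of simultaneous exceedances at many sites. Such models are nevertheless fitted and checked mostly two sites at a time, because full likelihoods are out of reach and high-order exceedances are seldom observed (Padoan et al., 2010; Davison et al., 2012). The step from pairs to larger sets of sites rests on the model alone.

To describe this step, let $X(s)$, $s\in\R^q$, be a random field with continuous marginal distribution functions $F_s$. For sites $s_1,\dots,s_d$, weights $w_1,\dots,w_d>0$ and a real number $n>0$, put
\begin{equation}\label{eq:Rn}
R^X_n(s_1,\dots,s_d;w_1,\dots,w_d)=n\Pr\big[F_{s_j}\{X(s_j)\}>1-w_j/n,\ j=1,\dots,d\big].
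\end{equation}
The limit $R^X$ as $n\to\infty$, when it exists, is the \emph{tail copula}. By inclusion--exclusion, the tail copulas carry the same information as the stable tail dependence functions. The tail dependence coefficient is the single value $R^X(s,t;1,1)$.

Krupskii and Huser (2021) proposed the Cauchy convolution process
\begin{equation}\label{eq:Z}
Z(s)=\int_{\R^q}k(s-m)\,W(\mathrm dm),
\end{equation}
where $W$ is Cauchy white noise and $k\ge0$ is a kernel, which we normalize by $\int k=1$. A compactly supported kernel gives tail dependence at short range and independence at long range. They showed, for bounded $k$, that $Z$ and its sum with an independent Gaussian process both have the tail copulas
\begin{equation}\label{eq:Rk}
R^k(s_1,\dots,s_d;w_1,\dots,w_d)=\int_{\R^q}\min_{j}\,w_jk(s_j-m)\dd m .
\end{equation}
These are the tail copulas of the moving maximum process with kernel $k$ (de Haan, 1984; Smith, 1990). All their estimators and diagnostics of dependence are pairwise. Suppose that the pairwise fit is perfect, in the sense that the bivariate limits exist and
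\begin{equation}\label{eq:P}
R^X(s,t;w,w')=R^k(s,t;w,w')\qquad\text{for all }s,t\in\R^q,\ w,w'>0.
\end{equation}
Does it follow that the predictions \eqref{eq:Rk} are right for every $d$?

Earlier work gives reasons for doubt. Strokorb et al.\ (2015) showed that very different max-stable processes share their tail dependence coefficients. In particular, every moving maximum with an isotropic nonincreasing kernel has the same coefficients as a process built from balls of random radius. The work closest to ours is by Molchanov and Schmutz (2026). They proved that a H\"usler--Reiss law whose variogram has affine rank $r$ is determined among max-stable laws by its margins of order $r+1$, and not by those of order $r$. For the Gaussian kernel, pairs thus suffice on a line, while the pairs within a finite noncollinear set of sites leave infinitely many joint laws. On the line, log-concave kernels also fall within the theory of experiments with monotone likelihood ratio, where comparisons are governed by pairs of distributions (Lehmann, 1988; Torgersen, 1991). That theory uses the ordering of the sites.

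In this paper, we show that the answer is yes, in every spatial dimension, for four classes of kernels. Together they contain all the isotropic kernels used by Krupskii and Huser. The first two are kernels of arbitrary shape on a centrally symmetric convex body, and isotropic nonincreasing kernels with light tails. For these, \eqref{eq:P} is the only assumption on $X$, and the existence of the multivariate limits is part of the conclusion. The other two are isotropic log-concave kernels, and isotropic nonincreasing kernels with heavy tails and a finite $q$th moment. For these we assume that $X$ is stationary and that its tail copulas exist. For the usual kernels supported on a ball, we also prove a version that allows errors and involves no limit.

Section~\ref{sec:model} states the main results and gives examples and counterexamples. Section~\ref{sec:inf} gives the bound at finite levels, and Section~\ref{sec:conc} lists the cases left open. The proofs are in the Appendix.

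\section{Modeling}\label{sec:model}

\subsection{Cauchy convolution processes and their tail copulas}

We write $|A|$ for Lebesgue measure and $B$ for the closed unit ball. We call $k$ \emph{isotropic nonincreasing} if $k(s)=g(\|s\|)$ with $g$ nonincreasing on $(0,\infty)$; a pole at the origin is allowed. For such a kernel, $\lambda(h)=R^k(0,h;1,1)$ satisfies
\begin{equation}\label{eq:moment}
\int\lambda(h)\dd h=\iint\min\{k(s),k(t)\}\dd s\dd t=2|B|\int\|s\|^qk(s)\dd s.
\end{equation}
A finite $q$th moment therefore means that the tail dependence coefficient is integrable over space.

\begin{theorem}[Rigidity among all random fields]\label{th:1}
Suppose that one of the following holds.
\begin{itemize}
\item[(A)] Up to a null set, $\{k>0\}$ is a convex body $K$ with $K=-K$.
\item[(B)] The kernel is positive and isotropic nonincreasing, has a finite $q$th moment, and $\liminf_{r\to\infty}g(r+1)/g(r)=0$.
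\end{itemize}
Let $X$ be any random field with continuous margins that satisfies \eqref{eq:P}. Then, for every $d$ and all sites and weights, $R^X$ exists and equals $R^k$.
\end{theorem}

In the model, an extreme event is a single storm with a center $m$. The proof recovers a center from $X$, although $X$ is not assumed to contain storms. In case (A), the pairs restrict the width of the footprint of an extreme event and prescribe its mean volume. Only translates of $K$ meet both requirements. This step adapts the Brunn--Minkowski argument by which the covariogram determines a symmetric convex body (see Gardner et al., 2005). In case (B), an exceedance at a remote site acts as a test of whether the center lies in a given half-space. This test attains the Neyman--Pearson bound for every pair of mirror-image sites, which forces each extreme event to be isotropic about a point.

Heavier tails provide no such test, and we use stationarity instead.

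\begin{theorem}[Rigidity among stationary fields]\label{th:2}
Let $k$ be isotropic nonincreasing with a finite $q$th moment, and suppose that one of the following holds.
\begin{itemize}
\item[(C)] $\limsup_{r\to\infty}g(r)^{1/r}=1$.
\item[(D)] The kernel is log-concave.
\end{itemize}
Let $X$ be a stationary random field with continuous margins, all of whose tail copulas exist. If \eqref{eq:P} holds, then $R^X=R^k$ for every $d$ and all sites and weights.
\end{theorem}

Here the extremes of $X$ are storms of random shape, and the task is to show that the shape is not random. In case (C), distant pairs determine the volumes of its level sets. In case (D), close pairs determine the law of its logarithmic gradient, and we show that, given this law, the model is the unique minimizer of $\int\lambda$. The second argument was suggested by the uniqueness theorem for moment measures of Cordero-Erausquin and Klartag (2015), which compares deterministic log-concave functions. Our competing shapes are random and need not be log-concave.

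A max-stable process with unit Fr\'echet margins is determined by its tail copulas. Hence the moving maximum is the only max-stable process with its bivariate distributions in cases (A) and (B), and the only stationary one in cases (C) and (D).

\subsection{Special cases}

\begin{example}[Kernels with compact support]
Case (A) contains the indicator of a disc, the truncated Gaussian kernel, and the family $g(r)\propto\{1-(r/r_0)^\alpha\}_+^\eta$ of Krupskii and Huser. Only the support needs to be symmetric. The kernel may be skewed, multimodal, discontinuous or unbounded.
\end{example}

\begin{example}[Powered exponential kernels]
Let $g(r)\propto\exp\{-(r/r_0)^\alpha\}$. Case (B) applies for $\alpha>1$, case (D) for $\alpha=1$, and case (C) for $0<\alpha<1$. The kernel that Krupskii and Huser fitted to temperatures in Oklahoma is essentially the one with $\alpha=1$. A linear change of coordinates gives the elliptical versions.
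\end{example}

\begin{example}[Student kernels]
Case (C) contains $g(r)\propto(1+r^2)^{-(q+a)/2}$ for all $a>q$.
\end{example}

\subsection{Sums of Cauchy and Gaussian processes}

Among infinitely divisible fields, the pairs determine the bulk as well as the tail. This class contains all convolutions of deterministic kernels with L\'evy noise, stationary or not, and all independent sums of them.

\begin{corol}[Rigidity of the whole distribution]\label{cor:1}
Let $k$ satisfy (A) or (B). Let $\tilde Z=Z+\beta Z_G$, where $\beta\ge0$ and $Z_G$ is a Gaussian field independent of $Z$. An infinitely divisible random field with the same bivariate distributions as $\tilde Z$ has the same finite-dimensional distributions as $\tilde Z$.
\end{corol}

\subsection{Models that pairs do not determine}

The symmetry in (A) cannot be dropped.

\begin{prop}[Asymmetric supports]\label{pr:1}
Let $K$ be a convex body with no center of symmetry. The kernels $\one_K/|K|$ and $\one_{-K}/|K|$ have the same bivariate tail copulas, but different tail copulas in some higher dimension.
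\end{prop}

Krupskii and Huser end by suggesting extensions with rough tail dependence of Brown--Resnick type (Kabluchko et al., 2009). Such extensions would lose rigidity. The next result is a counterpart, for stationary processes, of the finite-dimensional non-uniqueness found by Molchanov and Schmutz (2026).

\begin{prop}[Brown--Resnick processes]\label{pr:2}
Let $0<\alpha<2$ and $p\ge2$. There is a stationary max-stable process on $\R^q$ that has the same $p$-variate distributions as the Brown--Resnick process with variogram $\|h\|^\alpha$, but not the same $(p+1)$-variate distributions.
\end{prop}

\section{Inference at finite levels}\label{sec:inf}

In practice a model agrees with the pairs only approximately, at finite levels and in a bounded region. For kernels supported on a ball this is enough. We take the radius of the ball as the unit of distance.

\begin{theorem}[Propagation of pairwise errors]\label{th:3}
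Let $k$ be bounded and isotropic nonincreasing, with $g(r)=0$ for $r>1$ and $g(r)\ge c(1-r)^\eta$ for $r<1$, where $c,\eta>0$. There are $C,\kappa>0$, depending only on $k$ and $q$, with the following property. Let $X$ be a measurable random field with continuous margins, let $0<\eps<1$ and $n\ge1/\eps$, and suppose that
\[
|R^X_n(s,t;w,w')-R^k(s,t;w,w')|\le\eps\qquad\text{for all }s,t\in4B,\ \ 0<w,w'\le1/\eps .
\]
Then, for every $d$, all $s_1,\dots,s_d\in2B$ and all $w_1,\dots,w_d\in(0,1]$,
\[
|R^X_n(s_1,\dots,s_d;w_1,\dots,w_d)-R^k(s_1,\dots,s_d;w_1,\dots,w_d)|\le Cd^2\eps^\kappa .
\]
\end{theorem}

The origin may be placed anywhere. If the sites do not fit in a ball of radius $2$, then two of them are more than $2$ apart, so $R^k=0$ and the error is at most the error for that pair. Theorem~\ref{th:3} concerns population probabilities, and we have not tried to optimize $\kappa$. It also indicates which diagnostic is needed. Tail dependence coefficients compare two sites at equal levels and do not identify the model. Pairwise exceedances at \emph{unequal} levels do.

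\section{Concluding Remarks}\label{sec:conc}

For the kernels and fields covered by Theorems~\ref{th:1} and~\ref{th:2}, the extrapolation from pairs to many sites adds no assumption to the pairwise fit. If such a model is wrong about a limiting joint tail probability, then it is wrong about some pair.

We have not settled every isotropic nonincreasing kernel. Two cases remain: kernels with an infinite $q$th moment, and kernels that are not log-concave and have tails of exactly exponential order, in the sense that $\inf_{r\ge1}g(r+1)/g(r)>0$ and $\limsup g(r)^{1/r}<1$. We also do not know whether the additional assumptions on $X$ in Theorem~\ref{th:2} are needed.

\appendix
\section{Proofs}

Fix a countable dense subgroup $\mathcal D$ of $\R^q$ containing the sites of interest. Let $f(s)$, $s\in\mathcal D$, be the coordinates on $\mathcal X=[0,\infty)^{\mathcal D}\setminus\{0\}$, and put $E_s(w)=\{f(s)>1/w\}$. Countably many of these sets cover $\mathcal X$. We consider measures $\nu$ on $\mathcal X$ such that
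\begin{equation}\label{eq:Pnu}
\nu\{E_s(w)\cap E_t(w')\}=\int\min\{wk(s-m),w'k(t-m)\}\dd m,\qquad w,w'>0.
\end{equation}
In particular, $\nu\{E_s(w)\}=w$.

\begin{lemma}[Tail measures]\label{le:1}
(a) Under \eqref{eq:P}, every sequence $n\to\infty$ has a subsequence along which $R_n^X(s_1,\dots,s_d;w_1,\dots,w_d)\to\nu\{\bigcap_jE_{s_j}(w_j)\}$ for all sites in $\mathcal D$ and all weights, where $\nu$ satisfies \eqref{eq:Pnu} for $s,t\in\mathcal D$.

(b) Let $\nu$ be any measure satisfying \eqref{eq:Pnu} for $s,t\in\mathcal D$. Then $f$ extends to a jointly measurable function on $\R^q\times\mathcal X$ such that $s\mapsto\one_{E_s(w)}$ is continuous in $L^1(\nu)$ and \eqref{eq:Pnu} holds for all $s,t\in\R^q$. Almost every path has $|\{f>0\}|>0$. If $\int\lambda<\infty$, then almost every path has $|\{f>y\}|<\infty$ for all $y>0$.
\end{lemma}

\begin{proof}
(a) Put $X^*(s)=1/[1-F_s\{X(s)\}]$ and $\nu_n=n\Pr(X^*/n\in\cdot)$, a measure on the locally compact space $[0,\infty]^{\mathcal D}\setminus\{0\}$. Every compact set is covered by finitely many sets $E_s(w)$, and $\nu_n\{E_s(w)\}=\min(w,n)$. So a subsequence converges vaguely to some $\nu$. The portmanteau theorem gives $\nu\{f(s)>1/w\}\le w\le\nu\{f(s)\ge1/w\}$ for all $w$, and hence equality for all $w$. Thus $\nu$ is carried by $\mathcal X$, and finite intersections of the $E_s(w)$ are relatively compact continuity sets.

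(b) Let $\psi(x)=x^2/(1+x^2)$. By \eqref{eq:Pnu},
\[
\int|\psi\{f(s)\}-\psi\{f(t)\}|\dd\nu=\|k(s-\cdot)-k(t-\cdot)\|_1\int_0^\infty\frac{\psi'(x)}x\dd x .
\]
So $s\mapsto\psi\{f(s)\}$ extends to a uniformly continuous map from $\R^q$ to $L^1(\nu)$, which has a jointly measurable version. The identity $\nu\{f(s)>x\}=1/x$ persists. Since it is continuous in $x$, the indicators $\one_{E_s(w)}$ are continuous in $L^1(\nu)$, and \eqref{eq:Pnu} extends.

The set of paths that vanish almost everywhere meets $E_s(w)$ in a null set for almost every $s$ by Fubini's theorem, and then for every $s$ by continuity. It is therefore null. Finally, $\int_{E_s(w)}|\{f>y\}|\dd\nu\le\max(w,1/y)\int\lambda$.
\end{proof}

The next lemma reduces Theorems~\ref{th:1} and~\ref{th:3} to the construction of a center.

\begin{lemma}[A center determines joint exceedances]\label{le:2}
Let $E_1,\dots,E_d$ be sets in a measure space with measure $\nu$, and let $M$ be a measurable map from that space to $\R^q$. Let $a_1,\dots,a_d\ge0$ be integrable on $\R^q$, and let $\eps\ge0$. Suppose that, for all $i,j$ and all Borel sets $D$,
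\[
\Big|\nu(E_i\cap E_j)-\int\min(a_i,a_j)\Big|\le\eps,\qquad\Big|\nu(E_j,\,M\in D)-\int_Da_j\Big|\le\eps .
\]
Then $|\nu(\bigcap_jE_j)-\int\min_ja_j|\le3d^2\eps$.
\end{lemma}

\begin{proof}
With $D=\{a_i\le a_j\}$, we have
\[
\nu(E_i\setminus E_j,\,M\in D)\le\nu(E_i,\,M\in D)+\nu(E_j,\,M\notin D)-\nu(E_i\cap E_j)\le3\eps .
\]
Partition $\R^q$ into sets $D_i$ on which $a_i=\min_ja_j$. Then $\nu(\bigcap_jE_j,\,M\in D_i)$ is within $3(d-1)\eps$ of $\nu(E_i,\,M\in D_i)$, which is within $\eps$ of $\int_{D_i}a_i$. Sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
Let $\nu$ be as in Lemma~\ref{le:1}(b). We construct a measurable map $M:\mathcal X\to\R^q$ such that
\begin{equation}\label{eq:center}
\nu\{E_s(w),\,M\in\mathrm dm\}=wk(s-m)\dd m\qquad\text{for all }s,w.
\end{equation}
Lemma~\ref{le:2} with $\eps=0$ then gives $\nu\{\bigcap_jE_{s_j}(w_j)\}=R^k$. So every subsequential limit in Lemma~\ref{le:1}(a) equals $R^k$, which proves the theorem.

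\medskip\noindent\emph{Case (A).} Letting $w'\to\infty$ in \eqref{eq:Pnu} gives
\begin{equation}\label{eq:supp}
\nu\{E_s(w),\,f(t)>0\}=w\int k(s-m)\one_K(t-m)\dd m .
\end{equation}
Hence $\nu\{f(s)>0,f(t)>0\}=0$ whenever $s-t\notin2K$. Put $A=\{t:f(t)>0\}$. By Fubini's theorem, for almost every path, almost all $(s,t)\in A\times A$ satisfy $s-t\in2K$. Since $K$ is closed, so do all pairs of density points of $A$. The closed convex hull $L$ of these points is thus a convex body with $L-L\subset2K$. By the Brunn--Minkowski inequality,
\[
|A|\le|L|\le|(L-L)/2|\le|K| .
\]
On the other hand, integrating \eqref{eq:supp} in $t$ gives $\int_{E_s(w)}|A|\dd\nu=|K|\,\nu\{E_s(w)\}$. So all three inequalities are equalities almost everywhere. Equality in the second means that $-L$ is a translate of $L$ (Schneider, 2014, Theorem 7.1.1), and then $L$ is a translate of $(L-L)/2=K$. Thus $A=K+M$ up to a null set, where $M$ is the centroid of $A$.

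By \eqref{eq:supp}, the two finite measures in \eqref{eq:center} have the same convolution with $\one_K$. The Fourier transform of $\one_K$ is analytic and not identically zero, so it is nonzero on a dense set. The two measures therefore coincide.

\medskip\noindent\emph{Case (B), Step 1: a test for each half-space.} For each integer $n\ge2$, there is a unit interval in $[n,\infty)$ over which $g$ decreases by a factor of at least $n^{2n}$. Dividing it into $n$ parts, we find $r_n\ge n$ with $g(r_n+1/n)\le g(r_n)/n^2$. Put $w_n=n/g(r_n)$.

Let $H=\{m:u\cdot m>a\}$ with $\|u\|=1$, and put $t_n=(r_n+a)u$. Since $\|t_n-m\|=r_n+a-u\cdot m+o(1)$, the product $w_nk(t_n-m)$ tends to $\infty$ for $m\in H$ and to $0$ for $m\notin\bar H$. Let $T_H$ be a weak$^*$ cluster point of $\one_{E_{t_n}(w_n)}$ in $L^\infty(\nu)$. By \eqref{eq:Pnu} and dominated convergence,
\begin{equation}\label{eq:test}
0\le T_H\le1,\qquad\int_{E_s(w)}T_H\dd\nu=w\int_Hk(s-m)\dd m\quad\text{for all }s,w.
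\end{equation}

\noindent\emph{Step 2: the test is optimal.} Write $s'$ for the mirror image of $s$ in $\partial H$. For $s\in H$, the difference $k(s-m)-k(s'-m)$ is nonnegative for $m\in H$ and nonpositive otherwise. Therefore
\[
\int(\one_{E_s(w)}-\one_{E_{s'}(w)})T_H\dd\nu=w\int\{k(s-m)-k(s'-m)\}_+\dd m=\nu\{E_s(w)\setminus E_{s'}(w)\}.
\]
This forces $T_H=1$ almost everywhere on $E_s(w)\setminus E_{s'}(w)$, and $T_H=0$ almost everywhere on $E_{s'}(w)\setminus E_s(w)$. Let $\mathcal H$ consist of the half-spaces with $a$ rational and $u$ in a fixed countable dense set. Taking all rational $w$ and using Fubini's theorem, we obtain the following for almost every path and every $H\in\mathcal H$:
\begin{equation}\label{eq:sides}
\begin{aligned}
|\{s\in H:f(s)>f(s')\}|>0\ &\Longrightarrow\ T_H=1,\\
|\{s\in H:f(s)<f(s')\}|>0\ &\Longrightarrow\ T_H=0.
\end{aligned}
\end{equation}

\noindent\emph{Step 3: each path has a center.} This step is a version of a known characterization of symmetric functions by polarization (Brock and Solynin, 2000). Fix a path satisfying \eqref{eq:sides} and the conclusions of Lemma~\ref{le:1}(b), which applies by \eqref{eq:moment}. Choose summable numbers $c_y>0$, indexed by the positive rationals, so that $\chi=\sum_yc_y\one_{\{f>y\}}$ is integrable. Then $\chi$ is nonzero and is a strictly increasing function of $f$. By \eqref{eq:sides}, for $H\in\mathcal H$ the function $\chi(s)-\chi(s')$ is almost everywhere nonnegative on $H$, or almost everywhere nonpositive on $H$. By continuity in $L^1$, this holds for every half-space.

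The function $G(m)=\int\chi(s)e^{-\|s-m\|^2}\dd s$ attains its maximum at some point $M$. If $M\in H$, then
\[
0\le G(M)-G(M')=\int_H\{\chi(s)-\chi(s')\}\big(e^{-\|s-M\|^2}-e^{-\|s'-M\|^2}\big)\dd s ,
\]
and the second factor is positive. Hence $\chi(s)\ge\chi(s')$ almost everywhere on every half-space containing $M$. Letting the boundary approach $M$ from both sides shows that $\chi$ is symmetric about every hyperplane through $M$. It is symmetric about no other hyperplane, because symmetry about two parallel hyperplanes would make it periodic.

For $H\in\mathcal H$, it now follows from \eqref{eq:sides} that $T_H=1$ if $M\in H$ and $T_H=0$ if $M\notin\bar H$. In particular, $M$ is a measurable function of the $T_H$. By \eqref{eq:test},
\[
\nu\{E_s(w),\,M\in H\}\le w\int_Hk(s-m)\dd m\le\nu\{E_s(w),\,M\in\bar H\},\qquad H\in\mathcal H.
\]
So the two measures in \eqref{eq:center} have the same projections on a dense set of directions, and hence the same Fourier transform.
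\end{proof}

For Theorem~\ref{th:2} we need two more lemmas. The first uses the standard construction of a mixed moving maximum representation (Kabluchko et al., 2009; Dombry and Kabluchko, 2017). We give the argument because our paths have no regularity.

\begin{lemma}[A random kernel]\label{le:3}
Under the assumptions of Theorem~\ref{th:2}, there is a random probability density $Y$ on $\R^q$ such that $R^X=\E\int\min_jw_jY(s_j-m)\dd m$ for all sites in $\mathcal D$, and
\begin{equation}\label{eq:PY}
\E\int\min\{xY(s),yY(s+h)\}\dd s=\int\min\{xk(s),yk(s+h)\}\dd s
\end{equation}
for all $h\in\R^q$ and $x,y>0$.
\end{lemma}

\begin{proof}
Take $\nu$ from Lemma~\ref{le:1}. The numbers $\nu\{\bigcap_jE_{s_j}(w_j)\}$ are translation invariant and homogeneous of degree one in the weights, first on $\mathcal D$ and then everywhere by continuity. Let $\bar\nu$ be the image of $\nu$ in the space of nonzero measurable functions modulo null sets. The bounded functionals $|\{f>y\}\cap D|$, with $y>0$ rational and $D$ a rational box, separate such functions and do not vanish simultaneously. By Fubini's theorem, their joint moments are determined by the numbers above. So these numbers determine $\bar\nu$. It follows that $\bar\nu$ is translation invariant and that $\bar\nu(c\,\cdot)=\bar\nu/c$ for $c>0$.

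For a path $f$, put
\[
x(f)=\inf\big\{y>0:|\{f>y\}|\le\tfrac12\min(1,|\{f>0\}|)\big\}\in(0,\infty).
\]
The set $\{f>x(f)/2\}$ has finite positive measure. Let $m(f)$ be the vector of its smallest coordinatewise medians. Then $f=xf_0(\cdot-m)$, where $f_0$ is unchanged when $f$ is translated or multiplied by a constant. The paths with $x>1$, $m\in[0,1]^q$ and $|\{f_0>1/2\}\cap NB|>1/N$ have finite measure for every $N$, by Markov's inequality. By the uniqueness of Haar measure, $(x,m,f_0)$ is therefore distributed as $x^{-2}\dd x\dd m\,\Pi(\mathrm df_0)$ for a $\sigma$-finite measure $\Pi$. Integrating out $x$ gives
\[
\nu\Big\{\bigcap_jE_{s_j}(w_j)\Big\}=\iint\min_jw_jf_0(s_j-m)\dd m\,\Pi(\mathrm df_0)
\]
for almost all sites. The case $d=1$ shows that $\|f_0\|_1\Pi(\mathrm df_0)$ is a probability measure. Both sides are then continuous in the sites, so the identity holds everywhere. Take $Y=f_0/\|f_0\|_1$ under this probability measure.
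\end{proof}

Let $Y^*$ denote the symmetric decreasing rearrangement of $Y$.

\begin{lemma}[Equality in rearrangement]\label{le:4}
Let $k$ be positive and isotropic nonincreasing. If \eqref{eq:PY} holds and $\E Y^*=k$ almost everywhere, then $Y$ is almost surely a translate of $k$.
\end{lemma}

\begin{proof}
Put $I(Y)=\iint e^{-\|s-t\|^2}\sqrt{Y(s)Y(t)}\dd s\dd t\le\pi^{q/2}$. The strict Riesz inequality (Lieb and Loss, 2001, Theorem 3.9) gives $I(Y)\le I(Y^*)$, with equality only if $Y$ is a translate of $Y^*$. Since $4\sqrt{ab}=\int_0^\infty\min(a,yb)y^{-3/2}\dd y$, equation \eqref{eq:PY} gives $\E I(Y)=I(k)$. Therefore
\[
0\ge I(k)-\E I(Y^*)=\frac12\iint e^{-\|s-t\|^2}\sqrt{k(s)k(t)}\;\E\bigg\{\sqrt{\frac{Y^*(s)}{k(s)}}-\sqrt{\frac{Y^*(t)}{k(t)}}\bigg\}^2\dd s\dd t .
\]
Almost surely, then, $Y^*/k$ is constant and $I(Y)=I(Y^*)$. The constant is $1$ because both functions are densities.
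\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
Bounded supports are covered by case (A), so assume $g>0$ and put $V=-\log g$. By Lemmas~\ref{le:3} and~\ref{le:4}, it suffices to show that $\E Y^*=k$.

\medskip\noindent\emph{Case (C), Step 1: averaging over distant sites.} Choose $r_n\to\infty$ with $V(r_n)/r_n\to0$. Put
\[
c_n=g(r_n),\qquad N_n=\int\min(k/c_n,1),\qquad p_n=\min(k/c_n,1)/N_n .
\]
We claim that, for each fixed $s$,
\begin{equation}\label{eq:flat}
e_n(s):=\|p_n(\cdot+s)-p_n\|_1+\int p_n(h)\min\Big\{1,\Big|\frac{k(s+h)}{k(h)}-1\Big|\Big\}\dd h\longrightarrow0 .
\end{equation}
The density $p_n$ is a mixture of uniform densities on centered balls of radius at least $r_n$. So the first term tends to zero, and $p_n\le1/|r_nB|$. For the second term, put $\sigma=\|s\|$. Where $\|h\|>r_n+\sigma$, the ratio equals $p_n(s+h)/p_n(h)$, so this region contributes no more than the first term. Where $1+\sigma<\|h\|<r_n-\sigma$, the integral of $p_n(h)|\log\{k(s+h)/k(h)\}|$ is at most
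\[
\frac q{r_n}\int_{1+\sigma}^{r_n-\sigma}\{V(r+\sigma)-V(r-\sigma)\}\dd r\le\frac{2q\sigma\{V(r_n)-V(1)\}}{r_n}\longrightarrow0.
\]
The remaining region has $p_n$-probability tending to zero. This proves \eqref{eq:flat}.

For $a>0$, put
\[
v(a)=|\{k>a\}|,\qquad v_Y(a)=|\{Y>a\}|,\qquad\Omega_n(a)=\int p_n(t)\one\{Y(t)>ak(t)\}\dd t .
\]
Let $P$ be the law of $Y$. Along a subsequence, $\Omega_n$ converges weak$^*$ in $L^\infty(P\otimes\mathrm da)$ to a random nonincreasing function $\Omega$ with values in $[0,1]$.

Take $y=1/k(h)$ in \eqref{eq:PY} and integrate against $p_n(h)$. By \eqref{eq:flat}, the right side tends to $\int\min(xk,1)$. On the left side, replacing $k(h)$ by $k(s+h)$ and $p_n(h)$ by $p_n(s+h)$ changes the value by at most $x\,\E\int Ye_n$, which tends to zero. After this replacement the left side equals $\E\int_0^\infty v_Y(a/x)\Omega_n(a)\dd a$. Since $\int v_Y=1$, we may pass to the limit and obtain
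\begin{equation}\label{eq:far}
\E\int_0^\infty v_Y(a/x)\Omega(a)\dd a=\int\min(xk,1)=\int_0^1v(a/x)\dd a,\qquad x>0 .
\end{equation}

\noindent\emph{Step 2: a norm bound.} The function $\Phi(b)=\int_0^b\Omega$ is concave and nondecreasing, with $\Phi(0)=0$. So $\Phi(cb)\ge\min(c,1)\Phi(b)$. Taking $x=1/c_n$ in \eqref{eq:far}, we get
\[
N_n=\E\int\Phi\Big\{\frac{Y(t)}{c_n}\Big\}\dd t\ge N_n\,\E\int p_n(t)\,\Phi\Big\{\frac{Y(t)}{k(t)}\Big\}\dd t=N_n\,\E\int_0^\infty\Omega_n\Omega .
\]
Restricting the last integral to a bounded interval, letting $n\to\infty$ and then enlarging the interval gives $\E\int_0^\infty\Omega^2\le1$.

\medskip\noindent\emph{Step 3: an isometry.} Integrating \eqref{eq:PY} in $h$ gives
\[
\E\int_0^\infty v_Y(a/x)v_Y(a/y)\dd a=\int_0^\infty v(a/x)v(a/y)\dd a ,
\]
which is finite because $\int v^2=\int\lambda<\infty$.

The dilates of $v$ span a dense subspace of $L^2(0,\infty)$. Indeed, on the logarithmic scale they become multiples of the translates of $e^{z/2}v(e^z)$. This function is square integrable and bounded by $e^{-z/2}$. Its Fourier transform is thus the boundary value of a nonzero function in the Hardy space of a strip, and is nonzero almost everywhere. Wiener's theorem in $L^2$ gives the density.

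Hence there is a linear isometry $J:L^2(0,\infty)\to L^2(P\otimes\mathrm da)$ that commutes with dilations and satisfies $Jv=v_Y$. By \eqref{eq:far}, $\langle\Omega,J\varphi\rangle=\int_0^1\varphi$ for all $\varphi\in L^2(0,\infty)$. In particular $\langle\Omega,J\one_{(0,1)}\rangle=1$. Both vectors have norm at most one, so $\Omega=J\one_{(0,1)}$.

Write $\Omega(a)=\omega\{(a,\infty)\}$, where $\omega$ is a random measure on $(0,\infty)$ of mass at most one. For every $y>0$,
\[
\E\iint\min(b,yb')\,\omega(\mathrm db)\,\omega(\mathrm db')=\E\int_0^\infty\Omega(a)\Omega(a/y)\dd a=\min(1,y).
\]
Comparing $y=1$ with $y=2$ shows that $b\le b'$ almost everywhere, and so $b=b'$ by symmetry. Thus $\Omega=\theta\one_{(0,T)}$ for random variables $\theta\in[0,1]$ and $T>0$ with $\E(\theta^2T)=1$. The isometries $J$ and $\varphi\mapsto\theta\varphi(\cdot/T)$ agree on the functions $\one_{(0,x)}$, and hence everywhere. So $v_Y=\theta v(\cdot/T)$, and integration gives $\theta T=1$. Then $\E\theta=1$, so $\theta=T=1$ almost surely. Thus $v_Y=v$, that is, $Y^*=k$.

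\medskip\noindent\emph{Case (D), Step 1: the logarithmic gradient.} Here $V$ is convex and nondecreasing. If $V'$ is unbounded, then case (B) applies. So assume $V'\le b<\infty$. With $x=1$ and $y=e^{b\|h\|}$, the right side of \eqref{eq:PY} equals $1$. Hence, almost surely, $Y(s)\le e^{b\|s-t\|}Y(t)$ for almost all $(s,t)$. We may therefore take $Y=e^{-U}$ with $U$ a $b$-Lipschitz function. Then $Y$ vanishes at infinity and is bounded by a constant depending only on $b$ and $q$.

Given $Y$, let $S$ have density $Y$. Let $S_0$ have density $k$, and put $Q_0=\|S_0\|$. By \eqref{eq:PY}, the ratios $Y(S+h)/Y(S)$ and $k(S_0+h)/k(S_0)$ have the same law. Let $h\to0$ along each direction. Rademacher's theorem and the Cram\'er--Wold device show that $\nabla U(S)$ has the law of $-\nabla\log k(S_0)$. In particular,
\begin{equation}\label{eq:score}
\|\nabla U(S)\|\ \text{ has the law of }\ V'(Q_0).
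\end{equation}

\noindent\emph{Step 2: symmetrization.} We argue in the manner of Talenti (1976). Write $Y^*(s)=g_Y(\|s\|)$. The function $g_Y$ is positive, and it is continuous because $v_Y$ is strictly decreasing on $(0,\max Y)$. Let $Q$ have the continuous density $\phi(r)=q|B|r^{q-1}\E g_Y(r)$, and let $\phi_0$ be the density of $Q_0$. Define $\rho$ and $\rho_0$ on $(0,1)$ by $\Pr\{Q>\rho(p)\}=\Pr\{Q_0>\rho_0(p)\}=p$. Then $\rho'=-1/\phi(\rho)$ and $\rho_0'=-1/\phi_0(\rho_0)$, and both $\rho$ and $\rho_0$ tend to $0$ as $p\to1$.

Fix $p$, put $r=\rho(p)$, and let $D$ be the event $\{Y(S)<g_Y(r)\}$. By equimeasurability, $\Pr(D)\le p$. Let $r_Y(a)$ be the radius of a ball of volume $v_Y(a)$. The coarea formula and the isoperimetric inequality give
\begin{align*}
\E\{\|\nabla U(S)\|\one_D\}&=\E\int_{\{Y<g_Y(r)\}}\|\nabla Y\|\ \ge\ q|B|\,\E\int_0^{g_Y(r)}r_Y(a)^{q-1}\dd a\\
&=q|B|\,\E\Big\{r^{q-1}g_Y(r)+(q-1)\int_r^\infty t^{q-2}g_Y(t)\dd t\Big\}\\
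&=\phi\{\rho(p)\}+(q-1)\int_0^p\frac1\rho .
\end{align*}
Since $V'$ is nonnegative and nondecreasing, \eqref{eq:score} bounds the left side by
\[
\E\big[V'(Q_0)\one\{Q_0>\rho_0(p)\}\big]=\phi_0\{\rho_0(p)\}+(q-1)\int_0^p\frac1{\rho_0},
\]
where we integrated by parts. With $\Delta(p)=\int_0^p(1/\rho_0-1/\rho)$, we have shown that
\begin{equation}\label{eq:ode}
\frac1{|\rho'|}-\frac1{|\rho_0'|}=\phi(\rho)-\phi_0(\rho_0)\le(q-1)\Delta\qquad\text{on }(0,1).
\end{equation}

\noindent\emph{Step 3: comparison.} Integrate \eqref{eq:PY} in $h$ with $x=y=1$. The double integral is unchanged when $Y$ is replaced by $Y^*$, so \eqref{eq:moment} gives
\begin{equation}\label{eq:qmom}
\int_0^1\rho^q=\int_0^1\rho_0^q .
\end{equation}
If $q=1$, then \eqref{eq:ode} gives $\rho\ge\rho_0$, and \eqref{eq:qmom} gives $\rho=\rho_0$.

Let $q\ge2$. Then $1/\rho$ and $1/\rho_0$ are integrable, so $\Delta$ is continuous on $[0,1]$. We have $\Delta(0)=0$, and letting $p\to1$ in \eqref{eq:ode} gives $\Delta(1)\ge0$. At a negative minimum of $\Delta$ we would have $\rho=\rho_0$ and, by \eqref{eq:ode}, $\rho'<\rho_0'$. Then $\Delta''=(\rho'-\rho_0')/\rho^2<0$ there, which is impossible. So $\Delta\ge0$.

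By strict convexity of $z\mapsto z^{-q}$,
\[
\rho^q-\rho_0^q\ge q\rho_0^{q+1}\Delta',
\]
with equality only where $\rho=\rho_0$. The integral of the left side is zero. By Fubini's theorem, the integral of the right side is $q\int_0^\infty\Delta\{\Pr(Q_0^{q+1}>z)\}\dd z\ge0$. Hence $\rho=\rho_0$, that is, $\E Y^*=k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:1}]
On $\mathcal D$, the law of an infinitely divisible field is specified by a Gaussian covariance, a drift and a L\'evy measure $\mu$ on $\R^{\mathcal D}\setminus\{0\}$ (Maruyama, 1970). The pairs determine the covariance and, with coordinatewise truncation, the drift. They also show that the $(s,t)$-margin of $\mu$, away from the origin, is the image of $\pi^{-1}x^{-2}\dd x\dd m$ on $(\R\setminus\{0\})\times\R^q$ under $(x,m)\mapsto(xk(s-m),xk(t-m))$. Opposite signs do not occur in any pair, so $\mu$ is carried by the nonnegative and the nonpositive functions. After multiplication by $\pi$, and a change of sign for the second part, each part satisfies \eqref{eq:Pnu}. The proof of Theorem~\ref{th:1} used only this property, so it determines both parts.
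\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:1}]
Both kernels have the bivariate tail copula $\min(w,w')\,|K\cap(K+t-s)|/|K|$. For the first kernel, $R^k>0$ exactly when the sites fit in a translate of the interior of $K$. If the tail copulas agreed in all dimensions, every finite subset of the interior of $K$ would fit in a translate of $-K$. By compactness, so would $K$. As the volumes are equal, $K$ would be a translate of $-K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:2}]
Let $\varphi\ge0$ be smooth, nonzero and supported in $B/4$, and put $\varphi_i=\varphi(\cdot-i)$ for $i\in\mathbb Z^q$. These functions are orthogonal in the Sobolev space $H^{q+1}$. For $\mu=\sum_jc_j\delta_{s_j}$ with $\sum_jc_j=0$, Bessel's inequality gives
\[
\sum_i\mu(\varphi_i)^2\le C\int\frac{|\hat\mu(\xi)|^2\dd\xi}{(1+\|\xi\|^2)^{q+1}}\le C\int\frac{|\hat\mu(\xi)|^2\dd\xi}{\|\xi\|^{q+\alpha}}=-C'\sum_{j,l}c_jc_l\|s_j-s_l\|^\alpha .
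\]
After multiplying $\varphi$ by a small constant, the function $\gamma(s,t)=\|s-t\|^\alpha-\sum_i\{\varphi_i(s)-\varphi_i(t)\}^2$ is therefore conditionally negative definite. Let $G$ be a centered Gaussian field with $\operatorname{var}\{G(s)-G(t)\}=\gamma(s,t)$. For a stationary array $(N_i)$ of standard normal variables independent of $G$, put
\[
\Gamma(s)=\exp\Big[G(s)-\tfrac12\operatorname{var}G(s)+\sum_i\big\{N_i\varphi_i(s)-\tfrac12\varphi_i(s)^2\big\}\Big].
\]
The max-stable law with spectral process $\Gamma$ depends on $G$ only through $\gamma$ (Kabluchko et al., 2009), so it is invariant under $\mathbb Z^q$. With $U$ independent and uniform on $[0,1]^q$, the spectral process $\Gamma(\cdot+U)$ gives a stationary max-stable process. If the $N_i$ are independent, this is the Brown--Resnick process.

Now keep the $|N_i|$ independent and change the signs. Cut the lattice lines parallel to the first basis vector $e_1$ into consecutive blocks of length $p+1$, with a uniformly random offset. Independently in each block, choose the signs uniformly among those with product $+1$. Any $p$ of the $N_i$ are still independent. Each site involves at most one of them, so the $p$-variate distributions are unchanged.

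The max-stable law at the sites $0,e_1,\dots,pe_1$ determines $\E\prod_{j=0}^p\Gamma(je_1+U)^{1/(p+1)}$, because the integrand is homogeneous of degree one. Given $U$ with $a=\varphi_i(U)/(p+1)>0$, the array contributes to this expectation the factor
\[
\E\prod_{j=0}^pe^{aN_{i+je_1}}=\{\E\cosh(a|N_0|)\}^{p+1}+\frac{\{\E\sinh(a|N_0|)\}^{p+1}}{p+1}.
\]
For independent signs the last term is absent. So the $(p+1)$-variate distributions differ.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:3}]
The constants $C,\kappa>0$ may change from line to line, and depend only on $k$ and $q$. We may assume that $\eps$ is small. In this proof $\nu=n\Pr$ and $E_s(w)=[F_s\{X(s)\}>1-w/n]$. Define the random set
\[
A=\{t\in4B:E_t(1/\eps)\text{ occurs}\},
\]
and let $b$ be the measure of $\{(s,t)\in A\times A:\|s-t\|>2\}$. Since $R^k$ vanishes for such pairs, $\int b\dd\nu\le C\eps$.

Let $s\in2B$ and $w\le1$. We have $|\{m\in B:k(m)<\eps\|k\|_\infty\}|\le C\eps^{1/\eta}$. So the hypothesis with $w'=1/\eps$ gives
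\begin{equation}\label{eq:approx}
\int_{\R^q}\Big|\nu\{E_s(w),\,t\in A\}-w\int k(s-m)\one_B(t-m)\dd m\Big|\dd t\le C\eps^\kappa ;
\end{equation}
both terms vanish for $t\notin4B$.

\medskip\noindent\emph{Step 1: the set $A$ is close to a ball.} Put $\rho=(b+\eps)^{1/(2q+2)}$ and $\delta=(|B|-|A|)_+$. Both are bounded. In a grid of side $\rho$, let $A'$ be the union of the cubes that meet $A$ in measure greater than $\rho^{q+1}$. Then $|A\setminus A'|\le C\rho$. Two such cubes at distance greater than $2$ would give $b>\rho^{2q+2}$. So $A'$ has diameter at most $2+2\sqrt q\rho$.

The isodiametric inequality and its stable form (Maggi et al., 2014) state that a set $L$ of diameter at most $2$ satisfies $|L|\le|B|$ and $\min_m|L\,\triangle\,(B+m)|\le C(|B|-|L|)^{1/2}$. Apply them to $A'/(1+\sqrt q\rho)$. The first gives $|A'|\le|B|+C\rho$, so that $|A'\setminus A|\le\delta+C\rho$. Also $|A'|\ge|B|-\delta-C\rho$. We obtain
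\[
|A|\le|B|+C\rho,\qquad\min_m|A\,\triangle\,(B+m)|\le C(\rho+\delta)^{1/2}.
\]
Let $M\in5B$ be a measurable choice of minimizer. It does not depend on $s$ or $w$.

Since $\nu\{E_s(w)\}=w\le1$, H\"older's inequality gives $\int_{E_s(w)}\rho\dd\nu\le C\eps^\kappa$. From $\delta\le|B|-|A|+C\rho$ and \eqref{eq:approx}, we get $\int_{E_s(w)}\delta\dd\nu\le C\eps^\kappa$. Hence $\int_{E_s(w)}|A\,\triangle\,(B+M)|\dd\nu\le C\eps^\kappa$. By \eqref{eq:approx} again, the signed measure
\[
\mu(\mathrm dm)=\nu\{E_s(w),\,M\in\mathrm dm\}-wk(s-m)\dd m
\]
satisfies $\|\mu*\one_B\|_1\le\eps_1$, where $\eps_1=C\eps^\kappa\le1$.

\medskip\noindent\emph{Step 2: deconvolution.} The Fourier transform of $\one_B$ is a constant multiple of $\|\xi\|^{-q/2}J_{q/2}(\|\xi\|)$. The positive zeros of the Bessel function $J_{q/2}$ are simple, and $\sqrt rJ_{q/2}(r)$ is asymptotic, together with its derivative, to a sinusoid. So for $0<\tau\le1$, every $\xi$ is within distance $\tau$ of a point at which $|\hat\one_B|\ge C^{-1}\tau(1+\|\xi\|)^{-(q+1)/2}$. We have $|\hat\mu\hat\one_B|\le\eps_1$. Moreover, $\hat\mu$ is $10$-Lipschitz, because $\mu$ is carried by $5B$ and has total variation at most $2$. Taking $\tau=\eps_1^{1/2}$ gives
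\[
|\hat\mu(\xi)|\le C\eps_1^{1/2}(1+\|\xi\|)^{(q+1)/2}.
\]
Let $\varphi$ be a smooth probability density on $B$. Put $\sigma=\eps_1^{1/(3q+3)}$ and $\varphi_\sigma=\sigma^{-q}\varphi(\cdot/\sigma)$. By Fourier inversion,
\[
\|\mu*\varphi_\sigma\|_1\le C\|\mu*\varphi_\sigma\|_\infty\le C\eps_1^{1/2}\sigma^{-(3q+1)/2}=C\sigma .
\]
Also $\|k*\varphi_\sigma-k\|_1\le C\sigma$, since $k$ has bounded variation. Enlarge the probability space, and let $M'$ be the sum of $M$ and an independent vector with density $\varphi_\sigma$. Then
\[
\Big|\nu\{E_s(w),\,M'\in D\}-w\int_Dk(s-m)\dd m\Big|\le C\sigma
\]
for all Borel sets $D$, all $s\in2B$ and all $w\le1$. Lemma~\ref{le:2} completes the proof.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Brock, F. and Solynin, A. Yu. (2000). An approach to symmetrization via polarization. \emph{Trans. Amer. Math. Soc.} 352, 1759--1796.

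Cordero-Erausquin, D. and Klartag, B. (2015). Moment measures. \emph{J. Funct. Anal.} 268, 3834--3866.

Davison, A. C., Padoan, S. A. and Ribatet, M. (2012). Statistical modeling of spatial extremes. \emph{Statist. Sci.} 27, 161--186.

de Haan, L. (1984). A spectral representation for max-stable processes. \emph{Ann. Probab.} 12, 1194--1204.

Dombry, C. and Kabluchko, Z. (2017). Ergodic decompositions of stationary max-stable processes in terms of their spectral functions. \emph{Stochastic Process. Appl.} 127, 1763--1784.

Gardner, R. J., Gronchi, P. and Zong, C. (2005). Sums, projections, and sections of lattice sets, and the discrete covariogram. \emph{Discrete Comput. Geom.} 34, 391--409.

Kabluchko, Z., Schlather, M. and de Haan, L. (2009). Stationary max-stable fields associated to negative definite functions. \emph{Ann. Probab.} 37, 2042--2065.

Krupskii, P. and Huser, R. (2021). Modeling spatial tail dependence with Cauchy convolution processes. arXiv:2102.07094.

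Lehmann, E. L. (1988). Comparing location experiments. \emph{Ann. Statist.} 16, 521--533.

Lieb, E. H. and Loss, M. (2001). \emph{Analysis}, 2nd ed. American Mathematical Society.

Maggi, F., Ponsiglione, M. and Pratelli, A. (2014). Quantitative stability in the isodiametric inequality via the isoperimetric inequality. \emph{Trans. Amer. Math. Soc.} 366, 1141--1160.

Maruyama, G. (1970). Infinitely divisible processes. \emph{Theory Probab. Appl.} 15, 1--22.

Molchanov, I. and Schmutz, M. (2026). H\"usler--Reiss meet Black--Scholes. arXiv:2612.44673.

Padoan, S. A., Ribatet, M. and Sisson, S. A. (2010). Likelihood-based inference for max-stable processes. \emph{J. Amer. Statist. Assoc.} 105, 263--277.

Schneider, R. (2014). \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press.

Smith, R. L. (1990). Max-stable processes and spatial extremes. Unpublished manuscript.

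Strokorb, K., Ballani, F. and Schlather, M. (2015). Tail correlation functions of max-stable processes. \emph{Extremes} 18, 241--271. See also arXiv:1402.4632.

Talenti, G. (1976). Elliptic equations and rearrangements. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} 3, 697--718.

Torgersen, E. (1991). \emph{Comparison of Statistical Experiments}. Cambridge University Press.

\endgroup
\end{document}
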